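# Sharp Bounds on the Structural Signal of Asymptotically Constant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam-Day, Benedikt, Ceylan and Finkelshtein proved that graph neural networks (GNNs) built from weighted means converge to a constant on random graphs with i.i.d. node features. Such a network therefore cannot decide a non-trivial graph property with a constant margin. We determine how far this impossibility result can be strengthened. On random graphs with independent edges, $n$ nodes and expected degrees of order $d$, the part of the output that is due to the graph has standard deviation $O(1/(d\sqrt n))$. On dense graphs this is $n^{-3/2}$, although the output may converge only at rate $n^{-1/2}$. The bound covers mean aggregation, graph attention and graph transformers with random walk encodings. With smooth activations it improves to $O(1/(d^{3/2}\sqrt n))$. One-layer networks attain both bounds. As consequences we obtain the optimal classification margin, and a tight lower bound on the weights of ReLU networks of any width.

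## 1 Introduction

Many GNNs lose track of their input as it grows. Adam-Day et al. [1] showed this for a term language that contains mean-aggregation networks (MeanGNNs), graph attention networks (GATs) and the GPS graph transformer with random walk encodings (GPS+RW). On a range of random graph models with i.i.d. features, every closed term converges in probability to a constant.

A classifier can still use the small differences that remain, since its output can be rescaled or thresholded. Some of these differences come from the graph, and the rest are feature noise. This leads to our question: *how large can the part that comes from the graph be?*

We call the standard deviation of this part the *structural signal*. It turns out to be much smaller than the rate of convergence suggests, and its order depends on the activation function.

| Quantity | Expected degree $d$ | Dense graphs |
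|---|---|---|
| Distance to the limit, for one ReLU layer | $d^{-1/2}$ | $n^{-1/2}$ |
| Bound on the signal from single-edge sensitivity | $d^{-1/2}n^{-1/2}$ | $n^{-1}$ |
| **Optimal signal, ReLU allowed** | $d^{-1}n^{-1/2}$ | $n^{-3/2}$ |
| **Optimal signal, smooth activations** | $d^{-3/2}n^{-1/2}$ | $n^{-2}$ |

**Scope of the result.**

1. *Model architectures.* We treat all terms of [1] whose functions are differences of convex functions. This includes MeanGNN, GAT and GPS+RW with the usual activations. The bounds are non-asymptotic, so the network may be chosen separately for each $n$.
2. *Random graph models.* We treat Erdős–Rényi graphs of every density, and stochastic block models whose communities have comparable expected degrees.

**Contributions.**

- We prove the two upper bounds on the signal (Theorem 5.1). They rule out every margin of larger order than $1/(d\sqrt n)$, where [1] rules out constant margins (Corollary 5.2).
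- We give matching lower bounds using one-layer MeanGNNs (Theorem 6.1 and Corollary 6.2).
- We construct a single term, independent of $n$, whose value determines the exact number of edges. It attains the optimal margin up to a factor $d^{\varepsilon}$ (Theorem 6.3).
- We show that Lipschitz constants alone cannot give the upper bound (Theorem 6.4).

## 2 Related work

**Convergence laws.** The closest work is [1], whose controllers we reuse. It followed the zero-one laws of [2], which left rates for future work. Convergence laws have since been extended to suprema [3] and, as concentration laws, to sums [4]. These laws describe the leading order of a term. They do not separate the effect of the graph from that of the features.

**Rates.** Keriven et al. [5] and Cordonnier et al. [6] bound the distance between a GNN and its limit. That distance includes sampling noise, so it cannot in general be $o(n^{-1/2})$. We know of no earlier bound of the order proved here.

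**Random features.** Random node features make GNNs universal on graphs of bounded size [7]. Kanatsoulis and Ribeiro [8] read graph structure from the variance of propagated random features, and the examples in Theorem 6.1 rest on that idea. Nerem et al. [9] study the feature-averaged output, as we do. They prove that uniformly Lipschitz networks are not universal across sizes, using specially constructed graphs. Our bounds concern typical graphs and apply to every non-trivial property.

**Techniques.** Decomposing compositions into differences of convex functions goes back to Hartman [10], and is familiar for ReLU networks [11]. Combining convexity with the one-sided Efron–Stein inequality is classical [12, Chapter 3]. Theorem 6.3 uses random Fourier features [13].

## 3 Preliminaries

**Random graphs.** A random graph $G$ on $[n]$ is *$(d,\Lambda)$-balanced* if each pair $e$ is an edge independently, with some probability $p_e$, and every expected degree lies in $[d,\Lambda d]$, where $d>0$. The Erdős–Rényi graph $\mathrm{ER}(n,p)$ is balanced with $d=(n-1)p$ and $\Lambda=1$. We write a.a.s. for "with probability tending to 1".

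**Features.** The node features $H(v)$ are i.i.d. and independent of $G$. They may have any distribution on $[-1,1]^D$, for any $D$.

**Structural signal.** For a bounded real function $\tau$ of featured graphs, let
$$f_\tau(G)=\mathbb E_H[\tau(G,H)],\qquad \operatorname{sig}(\tau)=\sqrt{\operatorname{Var}_G f_\tau(G)}.$$

**Margins.** Let $Q$ be a property of unfeatured graphs. We say $\tau$ is *correct with margin $\gamma$* at threshold $t$ if either $G\in Q$ and $\tau\ge t+\gamma$, or $G\notin Q$ and $\tau\le t-\gamma$.

## 4 Model architectures via term languages

We use a scalar form of the language of [1], with its constants made explicit.

**Definition 4.1 (Terms).** The *basic terms* are constants in $[-1,1]$, feature coordinates $H_j(x)$, and $\mathrm{rw}_k(x)$ for $k\ge1$. The last is the probability that a $k$-step random walk from $x$ ends at $x$. Terms are closed under:

- the global mean $\operatorname{Mean}_y\rho$;
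- the local mean $\operatorname{Mean}_{y\in\mathcal N(x)}\rho$;
- *connectives* $F(\rho_1,\dots,\rho_r)$, for Lipschitz $F\colon\mathbb R^r\to\mathbb R$.

Local means and $\mathrm{rw}_k$ are $0$ at isolated nodes. Subterms may have any number of free variables.

We say $F$ has *weights* $\lambda_1,\dots,\lambda_r$ if $|F(a)-F(a')|\le\sum_i\lambda_i|a_i-a_i'|$ for all $a,a'$.

**Definition 4.2.** An *$(\ell,B)$-term* has height at most $\ell$, where basic terms have height 1, and uses walks of length at most $\ell$. Each connective has $|F(0)|\le B$ and comes with weights satisfying $\sum_i\lambda_i\le B$. The term is:

- *DC* if each connective is a difference of two convex functions that also have these weights;
- *smooth* if each connective is $C^2$, with $|\partial_i\partial_jF|\le\lambda_i\lambda_j$.

The number of arguments of a connective is unrestricted.

### 4.1 Which architectures are covered?

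A fixed term has bounded subterms, so only the values of its connectives on a box matter. On a box, continuous piecewise linear functions and $C^2$ functions are differences of convex Lipschitz functions. A convex Lipschitz function on a convex set extends to one on the whole space. A $C^2$ function can be cut off outside the box so that its derivatives are bounded.

A weighted mean in the sense of [1] is a ratio $a/b$ of two ordinary means. Either $b$ is bounded away from zero, or $a=b=0$ and the value is $0$. The ratio therefore equals $a\zeta(b)$ for a smooth function $\zeta$.

By the translations in [1, Section 4], every MeanGNN, GAT and GPS+RW network with piecewise linear or $C^2$ activations is thus a DC term. If all its activations are $C^2$, it is a smooth term.

## 5 Signal theorems

**Theorem 5.1.** For all $\ell,B,\Lambda$ there is $C$ such that, for every $(d,\Lambda)$-balanced random graph, every feature distribution and every closed $(\ell,B)$-term $\tau$,
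$$\operatorname{sig}(\tau)\le\frac{C}{d\sqrt n}\quad\text{if $\tau$ is DC},\qquad\qquad \operatorname{sig}(\tau)\le\frac{C}{d^{3/2}\sqrt n}\quad\text{if $\tau$ is smooth}.$$

In a ReLU MeanGNN, each layer applies an affine map to the previous states and their local or global means. Define the norm of a layer as the largest $\ell^1$ norm of a row, including its bias, or as 1 if that is larger. We count the output head among the layers.

**Corollary 5.2.** Let $Q$ have probability $q\in(0,1)$, and let $\tau$ be a closed DC $(\ell,B)$-term.

1. $\big|\mathbb E[\tau\mid G\in Q]-\mathbb E[\tau\mid G\notin Q]\big|\le C\big/\big(d\sqrt{nq(1-q)}\big)$.
2. At any threshold, $\tau$ is correct with margin $\gamma$ with probability at most
$$\max(q,1-q)+\frac{C}{\gamma d\sqrt n}.$$
3. Suppose an $L$-layer ReLU MeanGNN, of any width, is correct with margin 1 with probability at least $\max(q,1-q)+\alpha$. Then the product of its layer norms is at least $c\,\alpha d\sqrt n$, where $c>0$ depends only on $L$ and $\Lambda$.

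For a probabilistic classifier, part 1 bounds the difference between the true and false positive rates.

*Proof.* Part 1 is the Cauchy–Schwarz inequality for $\operatorname{Cov}(f_\tau,\mathbf 1_Q)$.

For part 2, let $\sigma=\operatorname{ReLU}(\tau-t+\gamma)-\operatorname{ReLU}(\tau-t-\gamma)-\gamma$, which lies in $[-\gamma,\gamma]$. Up to an additive constant it is a DC $(\ell+1,\max(B,1))$-term. Put $\chi=2\cdot\mathbf 1_Q-1$. If $r$ is the probability to be bounded, then
$$\gamma(2r-1)\le\mathbb E[\chi\sigma]\le\gamma|2q-1|+\operatorname{sig}(\sigma),$$
and Theorem 5.1 applies.

For part 3, let $W$ be the product. By positive homogeneity, the output divided by $W$ is computed by a network whose layers have norm 1. This is a DC $(O(L),1)$-term. Apply part 2 with $\gamma=1/W$. ∎

### 5.1 Overview of the technical constructions

Adding an edge $\{a,b\}$ moves a local mean at $a$ by about $1/d$, and so moves the output by about $1/(nd)$. With $nd$ edges, this gives only $\operatorname{sig}(\tau)=O((nd)^{-1/2})$.

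To gain another factor $\sqrt d$, we average over the features first. The change at $a$ is close to $\varphi_b/d$, where $\varphi_b$ is a centred function of $H(b)$. The output responds to it through a random multiplier $g$. The variables $\varphi_b$ are orthogonal. Provided that $g$ is the same for every $b$, Bessel's inequality gives $\sum_b(\mathbb E[g\varphi_b])^2=O(1)$.

For a non-smooth network, the multiplier is a difference quotient and does depend on $b$. We therefore split the term into two convex parts and use their subgradients, which do not. Subgradients give only one-sided estimates, but these suffice for the Efron–Stein inequality. For smooth terms, $g$ is within $O(d^{-1/2})$ of a variable orthogonal to the $\varphi_b$, which gains a further factor $\sqrt d$. The full proof is in Appendix B.

## 6 Matching constructions

On $\mathrm{ER}(n,K/n)$, both bounds of Theorem 5.1 are $O(n^{-1/2})$. The proportion of isolated nodes, $1-\operatorname{Mean}_x\operatorname{Mean}_{y\in\mathcal N(x)}1$, attains this order. Indeed, the isolation events are positively correlated and have probability tending to $e^{-K}$.

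From now on, let $G\sim\mathrm{ER}(n,p)$ with $d\to\infty$ and $p$ bounded away from 1. Let $Z$ be the number of edges, standardised to have mean 0 and variance 1. Let $Q_0$ be the property $Z<0$, whose probability tends to $1/2$. Proofs for this section are in Appendix C.

**Theorem 6.1.** Let the features be uniform on $[-1,1]$, and let
$$\tau_1=\operatorname{Mean}_x\big|\operatorname{Mean}_{y\in\mathcal N(x)}H(y)\big|,\qquad \tau_2=\operatorname{Mean}_x\big(\operatorname{Mean}_{y\in\mathcal N(x)}H(y)\big)^2.$$
Then, with $o(1)$ understood in $L^2$,
$$f_{\tau_1}-\mathbb E\tau_1=-\sqrt{\frac{1-p}{3\pi}}\;\frac{Z+o(1)}{d\sqrt n},\qquad f_{\tau_2}-\mathbb E\tau_2=-\frac{\sqrt{2(1-p)}}{3}\;\frac{Z+o(1)}{d^{3/2}\sqrt n}.$$

So both bounds of Theorem 5.1 are sharp, as is Corollary 5.2(1). Averaging over many feature coordinates removes the noise and shows that the other two parts are sharp.

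**Corollary 6.2.** There are ReLU MeanGNNs with one message passing layer, polynomial width and bounded layer norms that are a.a.s. correct for $Q_0$ with any margin $\gamma=o(1/(d\sqrt n))$.

The setting of [1] is uniform: one term, with a fixed feature dimension, must serve all sizes. When the degree is polynomial in $n$, this barely changes the optimal margin.

**Theorem 6.3.** For all $c,\varepsilon\in(0,1)$ there are $D$ and a single closed DC term $\tau$ with the following property. If $d\ge n^c$ and the features are uniform on $[0,1]^D$, then a.a.s.
$$\tau=\left(\frac{2|E(G)|}{n}\right)^{-1/2-\varepsilon}\big(1+O(n^{-3})\big).$$
In particular, $\tau$ is a.a.s. correct for $Q_0$ with margin $d^{-1-2\varepsilon}n^{-1/2}$, at threshold $d^{-1/2-\varepsilon}$.

Finally, the DC hypothesis cannot be dropped from Theorem 5.1.

**Theorem 6.4.** There are constants $\ell,B$ and $c>0$ such that, for every large $n$, some feature distribution and some closed $(\ell,B)$-term satisfy $\operatorname{sig}(\tau)\ge cn^{-5/4}$ on $\mathrm{ER}(n,1/2)$.

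## 7 Discussion and limitations

For the standard architectures, the inexpressibility result of [1] extends from constant margins down to margins of order $1/(d\sqrt n)$, and no further. Allowing ReLU increases the attainable signal by a factor $\sqrt d$ over smooth activations, a difference that limit values do not reveal.

The features must be independent of the graph, as they are in [1] and under random node initialisation. Our proof also needs independent edges, so it does not cover the Barabási–Albert model. The terms in Theorem 6.4 depend on $n$, and we do not know whether a fixed Lipschitz term can exceed the DC bound. The term in Theorem 6.3 uses several variables. The best a.a.s. margin of a fixed-width message passing network remains open.

## A Concentration inequalities

We use the inequalities of Markov, Chernoff, Hoeffding and Dvoretzky–Kiefer–Wolfowitz in their usual forms. Write $G^e$ for $G$ with the pair $e$ flipped.

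**Theorem A.1 (Efron–Stein).** Let $G$ have independent edges, and put $q_e=\mathbf 1[e\in G]+p_e$. For every real function $f$,
$$\operatorname{Var}f(G)\le\sum_e p_e(1-p_e)\,\mathbb E\big(f(G+e)-f(G-e)\big)^2\le\mathbb E\sum_e q_e\big(f(G)-f(G^e)\big)_+^2 .$$

*Proof.* The first inequality is [12, Theorem 3.1]. The difference $X=f(G+e)-f(G-e)$ is independent of whether $e\in G$. Hence
$$p_e(1-p_e)\,\mathbb EX^2=\mathbb E\big[(1-p_e)\mathbf 1[e\in G]\,X_+^2+p_e\mathbf 1[e\notin G]\,(-X)_+^2\big],$$
which gives the second. ∎

## B Proof of the upper bounds

Constants $C$ depend only on $\ell,B,\Lambda$. By induction on height, all subterms are bounded by $C$.

### B.1 Convex decomposition and linearisation

Call a term *convex* if each connective is convex and non-decreasing in every argument.

**Lemma B.1.** Every DC $(\ell,B)$-term is a difference of two convex $(\ell,4B)$-terms.

*Proof.* We write each subterm as $\rho^+-\rho^-$. For basic terms take $\rho^+=\rho$ and $\rho^-=0$. Means are applied to the two parts separately. For a connective $F=F_1-F_2$, normalised so that $F_2(0)=0$, put
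$$\tilde F_j(a,b)=F_j(a-b)+\sum_i\lambda_i(a_i+b_i).$$
This function is convex and non-decreasing, and has weight $2\lambda_i$ in each of $a_i$ and $b_i$. Moreover $F(\bar\rho)=\tilde F_1(\bar\rho^+,\bar\rho^-)-\tilde F_2(\bar\rho^+,\bar\rho^-)$. ∎

Since $\operatorname{sig}$ is a seminorm, we may assume that $\tau$ is convex or smooth.

Fix $G$ and a pair $\{a,b\}$. Primes denote values in $G'=G^{\{a,b\}}$, with the same features. Let $P$ be the random walk matrix of $G$, with zero rows at isolated nodes, and let $\Delta=P'-P$. Only rows $a$ and $b$ of $\Delta$ are non-zero, and
$$P'^k-P^k=\sum_{j<k}P^j\Delta P'^{\,k-1-j}.\tag{1}$$

By a subterm $\pi$ we mean an occurrence in the syntax tree of $\tau$. We regard it as a function of the values $\bar u$ of all the variables $x_1,x_2,\dots$ bound above it. These variables form a forest. A globally bound variable is a root, and a variable ranging over $\mathcal N(x_i)$ is a child of $x_i$. Define
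$$\mu_\pi(\bar u)=\prod_{x_j\text{ a root}}\frac1n\ \prod_{x_j\text{ a child of }x_i}P(u_i,u_j).$$
This is a product, over the trees of the forest, of measures of mass at most 1. Let $w_\pi$ be the product of the weights $\lambda_i$ along the path from $\tau$ to $\pi$. Summing level by level gives $\sum_\pi w_\pi\le C$.

A *source* is a subterm of one of the following two forms. To each we attach a perturbation $\xi_\pi$:
$$\begin{aligned}\pi&=\operatorname{Mean}_{y\in\mathcal N(x_i)}\rho: &\xi_\pi(\bar u)&=\sum_v\Delta(u_i,v)\,\rho'(\bar u,v),\\ \pi&=\mathrm{rw}_k(x_i): &\xi_\pi(\bar u)&=\mathrm{rw}'_k(u_i)-\mathrm{rw}_k(u_i).\end{aligned}$$
For a local mean we then have the identity
$$(\pi'-\pi)(\bar u)=\sum_vP(u_i,v)\,(\rho'-\rho)(\bar u,v)+\xi_\pi(\bar u).\tag{2}$$
Taking maxima over sources, put $X_1=\max_\pi\sum_{\bar u}\mu_\pi|\xi_\pi|$ and $X_\infty=\max_{\pi,\bar u}|\xi_\pi|$.

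**Lemma B.2 (Linearisation).**

1. Every subterm $\rho$ satisfies $\sum_{\bar u}\mu_\rho|\rho'-\rho|\le CX_1$ and $\max_{\bar u}|\rho'-\rho|\le CX_\infty$.
2. There are multipliers $g_\pi(\bar u)$, depending on $G$ and $H$ but not on $\{a,b\}$, such that $|g_\pi|\le w_\pi$ and
$$\tau'-\tau\ \ge\sum_{\pi\text{ a source}}\ \sum_{\bar u}\mu_\pi(\bar u)\,g_\pi(\bar u)\,\xi_\pi(\bar u)-CX_1X_\infty .$$

*Proof.* Part 1 follows by induction on height. A connective multiplies either bound by at most $B$, and a global mean preserves it. By (2), a local mean adds at most $X_1$ or $X_\infty$ respectively.

For part 2, let $g_\pi$ be the product of the derivatives $\partial_iF$ along the path from $\tau$ to $\pi$, each evaluated at the arguments of $F$ in $G$. In the convex case use the subgradient of least norm. Then
$$F(\bar\rho')-F(\bar\rho)\ge\sum_i\partial_iF(\bar\rho)\,(\rho_i'-\rho_i),\qquad 0\le\partial_iF\le\lambda_i .$$
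All coefficients are non-negative, so we can substitute these inequalities and (2) into one another, from the root to the leaves. This proves the claim with no error term.

In the smooth case, the first displayed inequality becomes an equality with an error of at most $(\sum_i\lambda_i|\rho_i'-\rho_i|)^2$. By part 1, the $\mu$-integral of this error is at most $CX_1X_\infty$. The error at a subterm $\pi$ is multiplied by at most $w_\pi$, and $\sum_\pi w_\pi\le C$. ∎

### B.2 Combinatorial and growth lemmas

**Lemma B.3.** For every graph and every pair, $|\tau'-\tau|\le C/n$.

*Proof.* The row vector $m(u)=\max(\deg u,1)/n$ dominates the uniform distribution and satisfies $mP\le m$. So it dominates every one-variable marginal of every $\mu_\pi$. For $u\in\{a,b\}$, row $u$ of $\Delta$ has $\ell^1$ norm at most $2/\max(\deg u,1)$. Thus $mP^j|\Delta|\mathbf 1\le4/n$ for all $j\ge0$, where $|\Delta|$ is taken entrywise. Using (1) for the random walk sources, we get $X_1\le C/n$. Now apply Lemma B.2(1). ∎

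If $d\le4$, then Theorem A.1 and Lemma B.3 give $\operatorname{Var}f_\tau\le Cd/n$, which implies both bounds of Theorem 5.1. Assume from now on that $d>4$.

A node is *regular* if its degree in $G$ lies in $[d/2,2\Lambda d]$. It is *safe* if all nodes within distance $2\ell$ of it are regular. A pair is safe if both its nodes are. A tuple is *good* if each entry is within distance $\ell$ of a safe node. Let $\beta=\beta(G)$ be the proportion of unsafe nodes.

**Lemma B.4.** Each node is unsafe with probability at most $Cd^{-8}$. Hence $\mathbb E\beta^2\le Cd^{-8}$.

*Proof.* The expected number of paths of length $j$ from a node is at most $(\Lambda d)^j$. Given that a path is present, the degree of its endpoint is a sum of independent Bernoulli variables with mean in $[d,\Lambda d+1]$. By Chernoff's inequality, the endpoint is irregular with probability $e^{-\Omega(d)}$. Sum over $0\le j\le2\ell$. ∎

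**Lemma B.5.** For every subterm $\pi$, every $i$ and every $u$ within distance $\ell$ of a safe node, $\mu_\pi(u_i=u)\le C/n$. If $\{a,b\}$ is safe, then also:

1. $\mu_\pi(u_i=a,\text{ and }\bar u\text{ contains }b\text{ or is not good})\le C(d^{-1}+\beta)/n$;
2. $\sum_{\bar u}\mu_\pi|\xi_\pi|\le C/(nd^2)$ for every random walk source $\pi$;
3. $X_\infty\le C/d$ and $X_1\le C/(nd)$.

*Proof.* Suppose the tree containing $x_i$ has $r\le\ell$ variables. Once $u_i=u$ is fixed, every assignment to this tree of positive mass uses only regular nodes. There are at most $(2\Lambda d)^{r-1}$ such assignments, each of mass at most $(2/d)^{r-1}/n$. This proves the first claim.

For part 1, requiring a second variable of the same tree to equal $b$ saves a factor $d$ in this count. Requiring a variable of another tree to equal $b$ contributes a factor $C/n\le C/d$. If $\bar u$ is not good, then another tree has an unsafe root, which contributes a factor $\beta$.

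For the other parts, note that
$$\Delta(a,\cdot)=\pm\frac{\mathbf 1_b-P(a,\cdot)}{\deg'(a)},\tag{3}$$
and symmetrically for $b$. So $\sum_{v,w}|\Delta(v,w)|\le C/d$. We have $\mathrm{rw}_1=0$. For $k\ge2$, (1) gives
$$\sum_u|\mathrm{rw}_k'(u)-\mathrm{rw}_k(u)|\le\sum_{j<k}\sum_{v,w}|\Delta(v,w)|\,(P'^{\,k-1-j}P^j)(w,v)\le\frac C{d^2}.$$
Here we used that the matrix product has at least one factor, and that columns $a$ and $b$ of $P$ and $P'$ have entries at most $C/d$. Only nodes $u$ within distance $\ell$ of $a$ or $b$ contribute, so the first claim gives part 2. Part 3 follows from (1), (3), the first claim and part 2. ∎

### B.3 Quantitative aggregate elimination

In this subsection and the next lemma, $G$ is fixed. Expectations and norms are taken over the features.

Following [1], define a *controller* $e_\pi$ for each subterm. It is a function of the features $H_{\bar u}$ alone. Constants and feature coordinates are their own controllers, and $\mathrm{rw}_k$ has controller $0$. Connectives are applied to the controllers of their arguments. If $\pi$ is either kind of mean of $\rho$, then $e_\pi(\bar h)=\mathbb E_h\,e_\rho(\bar h,h)$, for a fresh feature vector $h$. All controllers are bounded by $C$.

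For such a mean and a fixed tuple $\bar u$, put
$$\varphi_v=e_\rho(H_{\bar u},H(v))-e_\pi(H_{\bar u}).$$
Given $H_{\bar u}$, the variables $\varphi_v$ with $v\notin\bar u$ are independent and centred. At most $\ell$ nodes lie in $\bar u$. So for any set $N$ of at least $d/4$ nodes,
$$\Big\|\frac1{|N|}\sum_{v\in N}\varphi_v\Big\|_2\le\frac C{\sqrt d},\qquad\Big|\,\mathbb E\Big[\frac1{|N|}\sum_{v\in N}\varphi_v\ \Big|\ H_{\bar u}\Big]\Big|\le\frac Cd.\tag{4}$$

**Lemma B.6.** Evaluate a subterm $\pi$ at a good tuple $\bar u$, either in $G$ or in $G'$ for a safe pair. Then
$$\|\pi(\bar u)-e_\pi(H_{\bar u})\|_2\le C(d^{-1/2}+\beta).$$
If $\tau$ is smooth, then also
$$\big\|\,\mathbb E[\pi(\bar u)-e_\pi(H_{\bar u})\mid H_{\bar u}]\,\big\|_1\le C(d^{-1}+\beta).$$

*Proof.* Call a node *$j$-deep* if, in the graph used for evaluation, all nodes within distance $j$ have degree at least $d/4$. A path in $G'$ either lies in $G$ or ends with a path of $G$ that starts at $a$ or $b$. So safe nodes and entries of good tuples are $\ell$-deep.

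We prove both bounds for subterms of height at most $j$ and tuples of $j$-deep nodes, by induction on $j$.

- *Basic terms.* Constants and features have no error. If $u$ is 1-deep, then $\mathrm{rw}_k(u)\le4/d$, by considering the last step of the walk.
- *Connectives.* The first bound follows from Minkowski's inequality and $\sum_i\lambda_i\le B$. For the second, expand $F$ around the controllers. The linear coefficients depend only on $H_{\bar u}$ and are bounded by the $\lambda_i$. The remainder has $L^1$ norm at most $C(d^{-1/2}+\beta)^2\le C(d^{-1}+\beta)$.
- *Means.* Suppose the mean ranges over $N$, so that $|N|\ge d/4$. The error is the average over $v\in N$ of $(\rho-e_\rho)(\bar u,v)+\varphi_v$. For a local mean, every $v\in N$ is $(j-1)$-deep. For a global mean, all but a proportion $\beta$ are, and the others contribute at most $C\beta$. Apply the induction hypothesis and (4), using the tower property for the second bound. ∎

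In the smooth case, let $\hat g_\pi(H_{\bar u})$ be the product defining $g_\pi(\bar u)$, evaluated at the controllers instead. Each factor $\partial_iF$ is bounded by $\lambda_i$ and has weights $(\lambda_i\lambda_j)_j$. So $|\hat g_\pi|\le w_\pi$, and for good $\bar u$ Lemma B.6 gives
$$\|g_\pi-\hat g_\pi\|_2\le Cw_\pi(d^{-1/2}+\beta).\tag{5}$$

### B.4 The effect of one edge, and the proof of the theorem

Put $\theta=1+\sqrt d\,\beta$ if $\tau$ is convex, and $\theta=d^{-1/2}+\sqrt d\,\beta$ if $\tau$ is smooth.

**Lemma B.7.** For each $G$ there are numbers $c_{ab}\ge0$, with $\sum_bc_{ab}^2\le1$ for every safe $a$, such that every safe pair satisfies
$$f_\tau(G)-f_\tau(G')\le\frac{C\theta}{nd}\big(c_{ab}+c_{ba}+d^{-1/2}\big).$$

*Proof.* Take expectations in Lemma B.2(2). Call a contribution *negligible* if its absolute value is at most $C\theta/(nd^{3/2})$.

In both cases $\theta/\sqrt d\ge d^{-1}+\beta$. By Lemma B.5, the error $CX_1X_\infty$ and the random walk sources are therefore negligible. For a local mean source, $\xi_\pi$ vanishes unless $u_i\in\{a,b\}$. By symmetry it is enough to treat $u_i=a$. Tuples that contain $b$ or are not good are negligible, by parts 1 and 3 of Lemma B.5.

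Fix a remaining tuple $\bar u$, and put $R_v=\rho'(\bar u,v)-e_\rho(H_{\bar u},H(v))$. By (3),
$$\xi_\pi(\bar u)=\pm\frac{\varphi_b+Y}{\deg'(a)},\qquad Y=R_b-\sum_vP(a,v)(R_v+\varphi_v).$$
The tuples $(\bar u,v)$ that occur here are good. Lemma B.6 and (4) give $\|Y\|_2\le C(d^{-1/2}+\beta)$. In the convex case it follows that $|\mathbb E[g_\pi Y]|\le Cw_\pi\theta/\sqrt d$.

In the smooth case we also have $\|\mathbb E[Y\mid H_{\bar u}]\|_1\le C(d^{-1}+\beta)$. Hence, by (5),
$$|\mathbb E[g_\pi Y]|\le|\mathbb E[\hat g_\pi Y]|+\|g_\pi-\hat g_\pi\|_2\|Y\|_2\le Cw_\pi(d^{-1}+\beta)=Cw_\pi\theta/\sqrt d .$$
Since $\mu_\pi(u_i=a)\le C/n$ and $\deg'(a)\ge d/4$, the total contribution of $Y$ is negligible in both cases.

The contribution of $\varphi_b$ is at most $4s_{ab}/d$ in absolute value, where
$$s_{av}=\sum_{\pi\text{ a local mean}}\ \sum_{\substack{\bar u\text{ good}\\u_i=a,\ v\notin\bar u}}\mu_\pi(\bar u)\,\big|\mathbb E[g_\pi(\bar u)\varphi_v]\big|.$$
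Neither $g_\pi$ nor $\varphi_v$ depends on which pair is flipped. For fixed $\pi$ and $\bar u$, the variables $\varphi_v$ with $v\notin\bar u$ are bounded and pairwise orthogonal. They are also orthogonal to every function of $H_{\bar u}$. Apply Bessel's inequality to $g_\pi$ in the convex case, and to $g_\pi-\hat g_\pi$ in the smooth case. This gives
$$\sum_{v\notin\bar u}\big(\mathbb E[g_\pi\varphi_v]\big)^2\le Cw_\pi^2\theta^2 .$$
By Minkowski's inequality, $(\sum_vs_{av}^2)^{1/2}\le C_0\theta/n$ for a constant $C_0$. Take $c_{av}=ns_{av}/(C_0\theta)$. ∎

*Proof of Theorem 5.1.* Apply Theorem A.1, noting that $\sum_{e\ni a}q_e\le\deg(a)+\Lambda d$.

For safe pairs, $q_e\le2$ and $\sum_{e\text{ safe}}q_e\le3\Lambda nd$. By Lemma B.7, these pairs contribute at most
$$\frac{C\,\mathbb E\theta^2}{n^2d^2}\Big(n+\frac{nd}{d}\Big)\le\frac{C\,\mathbb E\theta^2}{nd^2}.$$
By Lemma B.4, $\mathbb E\theta^2\le C$ in the convex case and $\mathbb E\theta^2\le C/d$ in the smooth case.

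By Lemmas B.3 and B.4 and the Cauchy–Schwarz inequality, the other pairs contribute at most
$$\frac C{n^2}\sum_a\mathbb E\big[\mathbf 1[a\text{ unsafe}]\,(\deg(a)+\Lambda d)\big]\le\frac Cn\cdot d^{-4}\cdot d=\frac C{nd^3}.$$
Adding the two contributions proves both bounds. ∎

## C Proofs for the constructions

### C.1 One-layer networks

*Proof of Theorem 6.1.* In both cases $f_\tau(G)=\frac1n\sum_uh(\deg u)$ for a bounded function $h$. We first show that $h(k+1)-h(k)\sim-\kappa k^{-\alpha}$ for suitable $\kappa$ and $\alpha$.

For $\tau_2$ we have $h(k)=1/(3k)$ when $k\ge1$, so $\kappa=1/3$ and $\alpha=2$.

For $\tau_1$ we have $h(k)=a_k/k$, where $a_k$ is the expected absolute value of a sum of $k$ features. Their characteristic function is $\phi(t)=\sin t/t$. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}\,dt$ and Laplace's method give
$$a_{k+1}-a_k=\frac2\pi\int_0^\infty\phi(t)^k\,\frac{1-\phi(t)}{t^2}\,dt\sim\frac1{3\pi}\int_0^\infty e^{-kt^2/6}\,dt=\frac1{\sqrt{6\pi k}}.$$
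The method applies because $0\le\phi(t)\le e^{-t^2/6}$ on $[0,1]$, $|\phi(t)|\le\sin1$ for $t\ge1$, and $(1-\phi(t))/t^2$ is integrable. Summing gives $a_k\sim2\sqrt{k/(6\pi)}$. Therefore
$$h(k+1)-h(k)=\frac{a_{k+1}-a_k}{k+1}-\frac{a_k}{k(k+1)}\sim-\frac{k^{-3/2}}{\sqrt{6\pi}},$$
so $\kappa=(6\pi)^{-1/2}$ and $\alpha=3/2$.

Now let $R(G)=f_\tau(G)+2\kappa d^{-\alpha}|E(G)|/n$. Adding an edge $e$ changes $R$ by
$$\frac1n\sum_{u\in e}\big(h(k_u+1)-h(k_u)+\kappa d^{-\alpha}\big),\qquad k_u\sim\operatorname{Bin}(n-2,p).$$
We have $k_u/d\to1$ in probability and $\mathbb P(k_u<d/2)=e^{-\Omega(d)}$. So this change has second moment $o(n^{-2}d^{-2\alpha})$, and Theorem A.1 gives $\operatorname{Var}R=o(d^{1-2\alpha}/n)$. Since $\operatorname{Var}|E(G)|=nd(1-p)/2$,
$$f_\tau-\mathbb E\tau=-\kappa\sqrt{2(1-p)}\;d^{1/2-\alpha}n^{-1/2}\,(Z+o(1)).\qquad∎$$

*Proof of Corollary 6.2.* Average $\tau_1$ over $n^4$ independent feature coordinates, writing $|a|=\operatorname{ReLU}(a)+\operatorname{ReLU}(-a)$. The layer norms are at most 2. The output is within $n^{-2}=o(1/(d\sqrt n))$ of $f_{\tau_1}(G)$ in $L^2$. Take the threshold $\mathbb E\tau_1$, and apply Theorem 6.1 and the central limit theorem for $Z$. ∎

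### C.2 A single term that counts the edges

We first show that DC connectives can do arithmetic on small numbers.

**Lemma C.1.**

1. There is a DC connective $\operatorname{mul}$ such that $\operatorname{mul}(a,b,s)=ab/s$ whenever $s>0$ and $|a|,|b|\le s$. Also $\operatorname{mul}(a,0,s)=0$ for all $a,s$.
2. Let $M(a)=\prod_{i\le r}a_i^{\alpha_i}$ with real exponents, and let $\eta\in(0,1)$. There is a DC connective that equals $M(a)$ whenever $a\in(0,1]^r$ and $M(a)\le\min_ia_i^{1+\eta}$.

*Proof.* The function $\Psi(a,s)=\max_{|t|\le2}(2ta-t^2s)$ is convex and Lipschitz. It equals $a^2/s$ when $s>0$ and $|a|\le2s$. For part 1, take $\operatorname{mul}(a,b,s)=(\Psi(a+b,s)-\Psi(a-b,s))/4$.

For part 2, choose a smooth $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Put $F=M\prod_i\chi(M/a_i^{1+\eta})$. In the coordinates $\log a_i$, its first and second derivatives are $O(M)$. They vanish unless $M\le2a_i^{1+\eta}$ for all $i$. Hence on $(0,1]^r$,
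$$|\partial_iF|=O(1),\qquad|\partial_i\partial_jF|=O\big((a_ia_j)^{(\eta-1)/2}\big).$$
For large $K$, both $K\sum_ia_i^{1+\eta}$ and $F+K\sum_ia_i^{1+\eta}$ are therefore convex and Lipschitz on $(0,1]^r$. Extend both to $\mathbb R^r$. ∎

*Proof of Theorem 6.3.* We turn the features into nearly orthogonal codes, so that the squared norm of a local mean reveals $1/\deg(x)$.

Put $\eta=\varepsilon/10$ and $k=\lceil7/\eta\rceil$, and fix an integer $m>30k/c$. Let $D=m+1$, and write the features as $(H_0,H_*)$ with $H_*\in[0,1]^m$. A.a.s. all degrees lie in $[d/2,2d]$. Condition on such a graph.

*Step 1: a small scale.* Define the terms
$$s=\operatorname{Mean}_x\big|\operatorname{Mean}_{y\in\mathcal N(x)}H_0(y)-\tfrac12\big|,\qquad\Gamma(z)=\operatorname{ReLU}\big(s-H_0(z)^k\big),$$
$$J=\operatorname{Mean}_z\Gamma(z)H_0(z)^{10}.$$
A.a.s. $d^{-1/2}/\log n\le s\le d^{-1/2}\log n$. The upper bound is Markov's inequality. For the lower bound, the central limit theorem shows that each summand of $s$ is below $2d^{-1/2}/\log n$ with probability $o(1)$, uniformly in $x$. So a.a.s. fewer than half of them are.

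By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $H_0$ is a.a.s. within $n^{-1/3}$ of the uniform one. So a proportion $\Omega(s^{1/k})$ of the nodes have $s/4\le H_0(z)^k\le s/2$. It follows that
$$s^{1+12/k}\le J\le s.\tag{6}$$
Condition on $H_0$ satisfying these bounds. Call $z$ *active* if $\Gamma(z)>0$, and write $\delta=H_0(z)$. For active $z$ and large $n$, we have $\delta\le n^{-c/(3k)}$ and $(4\sqrt\delta)^m\le n^{-5}$.

*Step 2: the codes.* For $\bar z=(z_1,\dots,z_{12})$, put $\omega=\mathbf 1+\sum_jH_*(z_j)$ and
$$T(x,z,\bar z)=\operatorname{Mean}_{y\in\mathcal N(x)}\delta^5\exp\big(\mathrm i\langle\omega,H_*(y)\rangle/\delta\big).$$
The map $(\delta,u)\mapsto\delta^5e^{\mathrm iu/\delta}$, extended by zero at $\delta=0$, is $C^2$. So $\operatorname{Re}T$ and $\operatorname{Im}T$ are DC terms. We claim that a.a.s., for every $x$ and every active $z$,
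$$\max_{\bar z}|T|\le s,\qquad\operatorname{Mean}_{\bar z}|T|^2=\frac{\delta^{10}}{\deg x}\big(1+O(n^{-3})\big).\tag{7}$$

For the first claim, condition on the features of $\bar z$. The exponentials with $y\notin\bar z$ are then independent. Every coordinate of $\omega$ is at least 1, so their means have modulus at most $(2\delta)^m\le n^{-5}$. Hoeffding's inequality and a union bound over the $n^{14}$ tuples give $|T|\le\delta^5d^{-1/2}\log n\le s$.

For the second claim, take $y\ne y'$, put $u=H_*(y)-H_*(y')$, and let
$$\kappa_{yy'}=\frac1n\sum_ve^{\mathrm i\langle H_*(v),u\rangle/\delta}.$$
Given the features of $y$ and $y'$, the other summands are independent. Their means have modulus at most
$$\prod_j\min\big(1,2\delta/|u_j|\big)\le\prod_j\big(2\delta/|u_j|\big)^{1/2}.$$
Since $\mathbb E|u_j|^{-1/2}=8/3$, this product has expectation at most $(4\sqrt\delta)^m\le n^{-5}$. By Markov's inequality and a union bound, it is a.a.s. at most $1/n$ for all active $z$ and all $y\ne y'$. Hoeffding's inequality then gives $|\kappa_{yy'}|\le n^{-1/3}$ for all of them.

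Expand $|T|^2$ and average over $z_1,\dots,z_{12}$. Apart from the factor $\delta^{10}/(\deg x)^2$, each diagonal pair contributes 1. Each other pair contributes at most $|\kappa_{yy'}|^{12}\le n^{-4}$ in modulus. This proves (7).

*Step 3: cancelling the scale.* Define
$$A(x)=\operatorname{Mean}_{z,\bar z}\operatorname{mul}\Big(\operatorname{mul}(\operatorname{Re}T,\operatorname{Re}T,s)+\operatorname{mul}(\operatorname{Im}T,\operatorname{Im}T,s),\ \Gamma(z),\ s\Big).$$
Inactive nodes $z$ contribute zero. By (7) and Lemma C.1(1),
$$A(x)=\frac{J}{s^2\deg x}\big(1+O(n^{-3})\big).$$
Since $s=d^{-1/2+o(1)}$ and $6/k<\eta$, (6) shows that $s$, $J$ and all the $A(x)$ lie in $[d^{-1/2-\eta},1]$. Let $\bar d=2|E(G)|/n$, and set
$$V=\operatorname{Mean}_x\frac{Js^{1+\varepsilon}}{A(x)}=s^{3+\varepsilon}\,\bar d\,\big(1+O(n^{-3})\big),\qquad\tau=\Big(\frac{s^{3+\varepsilon}}V\Big)^{1/2+\varepsilon}.$$
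Lemma C.1(2) implements both monomials. The first has size $d^{-1/2-\varepsilon/2+o(1)}$, and $(\frac12+\eta)(1+\eta)<\frac12+\frac\varepsilon2$. The second has size $d^{-1/2-\varepsilon+o(1)}$, and $(\frac12+\frac\varepsilon2)(1+\eta)<\frac12+\varepsilon$. So $\tau$ is a DC term, depending only on $c$ and $\varepsilon$, with the stated value.

Finally, $|\bar d-d|=|Z|\sqrt{2d(1-p)/n}$, which is a.a.s. at least $\sqrt{d/n}/\log n$. The claimed margin follows from the mean value theorem. ∎

### C.3 Lipschitz connectives can carry more signal

*Proof of Theorem 6.4.* Put $N=n^{10}$ and $D=2^N$. Let $h_1,\dots,h_N\in\{\pm1\}^D$ be the rows of the matrix whose columns are all the sign vectors of length $N$. Draw each node's feature uniformly from these rows. For the norm $\|a\|=\frac1D\sum_j|a_j|$, Khintchine's inequality gives
$$\Big\|\sum_ic_ih_i\Big\|^2\ge\frac13\sum_ic_i^2 .$$

For $S\subseteq[N]$ with $|S|\le n$, let $m_S$ be the mean of the $h_i$ with $i\in S$, and let $m_\varnothing=0$. If $1\le|S|=k<l=|S'|$, then
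$$3\|m_S-m_{S'}\|^2\ge\frac1k+\frac1l-\frac{2|S\cap S'|}{kl}\ge\frac{l-k}{n^2}.$$
The final bound also holds for $k=0$. Define
$$F(m_S)=n^{-3/4}\tanh\frac{|S|-d}{\sqrt n}.$$
Then
$$|F(m_S)-F(m_{S'})|\le n^{-3/4}\min\Big(2,\frac{l-k}{\sqrt n}\Big)\le\frac{\sqrt{2(l-k)}}n\le\sqrt6\,\|m_S-m_{S'}\|.$$
So $F$ extends to $\mathbb R^D$ by $F(a)=\min_S\big(F(m_S)+\sqrt6\,\|a-m_S\|\big)$. The extension has weights $\sqrt6/D$, and $|F(0)|\le1$.

Let $\tau=\operatorname{Mean}_xF(\operatorname{Mean}_{y\in\mathcal N(x)}H(y))$, with the local mean taken coordinatewise. This is a $(4,\sqrt6)$-term. All node features are distinct with probability $1-O(n^{-8})$, so
$$f_\tau(G)=n^{-7/4}\sum_u\tanh\frac{\deg u-d}{\sqrt n}+O(n^{-8}).$$
Each summand has the same covariance with $|E(G)|$ as with $\deg u$. By the central limit theorem, this covariance is $\Omega(\sqrt n)$. Hence $\operatorname{Cov}(f_\tau,|E(G)|)=\Omega(n^{-1/4})$. The standard deviation of $|E(G)|$ is at most $n$, so the Cauchy–Schwarz inequality gives $\operatorname{sig}(\tau)=\Omega(n^{-5/4})$. ∎
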